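\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dperp}{\Delta^{\perp}_{\min}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Label Shift Quantification under Unknown Additive Noise: Minimax Rates via Projected Feature Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Label Shift Quantification under Unknown Additive Noise}
\institute{}
\maketitle

\begin{abstract}
Label shift quantification assumes that each class has the same distribution in the source and in the target. We study the case where the target is blurred by additive noise of unknown distribution, and is also contaminated. No fixed bounded feature mapping cancels such noise. We show that Fourier features with complex frequencies do, once they are projected orthogonally to the translates of the target. The estimator is still a quadratic program. For all linearly independent sub-Gaussian classes and almost all proportions, it converges at the parametric rate under every light-tailed infinitely divisible noise. We then determine the minimax exponent for all such classes and all positive proportions. If the noise has an exponential moment of order $\tau$, the optimal error is
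\[
N^{-1/2}+(\eps+1/m)^{1-y^*/\tau},
\]
up to an arbitrarily small change in the last exponent. Here $m$ is the target sample size, $N$ the smallest sample size, $\eps$ the contamination level, and $y^*$ the width of a pole-free region determined by the classes and their proportions. When $\tau<y^*$, the proportions are not identifiable. For almost all proportions, the upper bound extends to noise of any shape, provided that the proportions are identifiable.
\end{abstract}

\section{Introduction}\label{sec:intro}

A labelled reference dataset is often produced by one instrument and then used to analyse the output of another. The class proportions differ between the two datasets, and estimating the new ones is the task of \textit{quantification}. The measurement error differs too, and this breaks the label shift hypothesis on which quantification methods rest. For instance, in their flow cytometry study, Dussap, Blanchard and Ch\'erief-Abdellatif \cite{dussap} take the source and the target from the same laboratory because of the variability between laboratories. They prove that their \textit{Distribution Feature Matching} (DFM) estimators remain consistent if the classes are perturbed orthogonally to the source in feature space. They leave open which perturbations can be made orthogonal. We answer this question for additive noise of unknown distribution.

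Formally, let $\P_1,\ldots,\P_c$ be unknown source class distributions on $\R^d$, with $c\geq2$. For $a\in\R^c$ we write $\P_a=\sum_i a_i\P_i$, and $\Delta^c$ denotes the simplex. We observe $n_i$ independent points from each $\P_i$, with empirical distribution $\hat\P_i$. Independently, we observe $m$ independent unlabelled points $x_1,\ldots,x_m$ from a target $\Q$ that satisfies the \textit{noisy label shift} hypothesis:
\begin{equation}\label{NLS}\tag{$\mathcal{NLS}$}
\Q=(1-\eps_0)\sum_{i=1}^c\alpha_i^*\,(\P_i*\nu)+\eps_0\,\Q_0,\qquad 0\leq\eps_0\leq\eps\leq\tfrac12 .
\end{equation}
An uncontaminated target point is thus $X+\xi$, where $X\sim\P_{\alpha^*}$ and the noise $\xi\sim\nu$ are independent. We have no sample from $\nu$ and no parametric model for it. The contamination $\Q_0$ is arbitrary. The goal is to estimate $\alpha^*\in\Delta^c$. We put $N=\min(m,n_1,\ldots,n_c)$ and assume $N\geq2$. The case $\nu=\delta_0$ is the contaminated label shift model of \cite{dussap}.

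Some restriction is unavoidable. Since $\P_a*\P_{a'}=\P_{a'}*\P_a$, a noise that is itself a mixture of the classes can be exchanged with the signal. We first exclude this by a non-vanishing condition on the transform of $\nu$, which all infinitely divisible laws satisfy. In Section \ref{sub:any} we replace that condition by identifiability itself.

\subsection{Related literature}

Under exact label shift, parametric rates are known for kernel mean matching \cite{iyer}, black-box shift estimation \cite{lipton} and maximum likelihood \cite{garg}. The first two are instances of DFM. Guarantees under contamination and class-conditional perturbations are given in \cite{dussap} and, for maximum likelihood, by Lecestre \cite{lecestre}. These bounds contain a term that measures the perturbation and does not decrease with the sample size. Other works model the perturbation, by location-scale maps \cite{zhang} or through a representation in which label shift holds \cite{tachet}.

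Unknown additive noise has been studied in deconvolution. If the characteristic function of the noise is positive, the phase of the characteristic function of the data is unaffected. Delaigle and Hall \cite{delaigle} use this fact for density estimation, and Law, Yau and Sejdinovic \cite{law} use it to build noise-invariant Fourier features. It requires symmetric noise. Gassiat, Le Corff and Leh\'ericy \cite{gassiat} instead assume that the noise splits into two independent blocks of coordinates, and exploit the analyticity of the transform of the signal; see also \cite{capitao}. We assume neither symmetry nor independent blocks.

Our method builds on three older ideas. Zeros of a Fourier transform survive convolution, which is the basis of blur identification \cite{cannon} and of blind deconvolution by complex zero sets \cite{lane}. Removing an unknown mixing distribution by an orthogonal projection is the principle of functional differencing \cite{bonhomme}. Our proof that enough zeros exist is a variant of the averaging argument of Nevanlinna theory \cite{hayman}.

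\subsection{Contributions of the paper}

\begin{enumerate}
\item In Section \ref{sec:pfm}, we show that no fixed bounded feature mapping makes all additive noise orthogonal. We introduce \textit{Projected Feature Matching} (PFM), a DFM procedure whose features depend on the target.
\item In Section \ref{sec:theory}, we prove a finite-sample bound for PFM in which the noise causes no asymptotic bias. We show that the bound is informative for every family of linearly independent sub-Gaussian classes and almost every $\alpha^*$.
\item Section \ref{sub:minimax} contains the main result: PFM attains the minimax exponent under simultaneous noise and contamination. One number $y^*$ decides whether the rate is parametric, whether it is a slower polynomial, or whether estimation is impossible. We compute $y^*$ for location families.
\item In Section \ref{sub:any}, we extend the upper bound to noise of arbitrary shape.
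\end{enumerate}

\section{Projected Feature Matching}\label{sec:pfm}

Given a feature mapping $\Phi$ into a Hilbert space $\cF$, write $\Phi(\mu)=\int\Phi\,d\mu$. DFM minimises $\|\Phi(\hat\P_a)-\Phi(\hat\Q)\|_\cF$ over $a\in\Delta^c$, where $\hat\Q$ is the empirical target distribution. Let $\Pi_V$ be the projection onto the affine span $V$ of the $\Phi(\P_i)$. The consistency condition of \cite[Theorem 2]{dussap} reads here $\Pi_V\Phi(\P_i*\nu)=\Phi(\P_i)$ for all $i$. It fails already for deterministic shifts.

\begin{proposition}\label{prop:fixed}
For every bounded feature mapping with $\Phi(\P_1)\neq\Phi(\P_2)$, there are $i\in\{1,2\}$ and $t\in\R^d$ such that $\Pi_V\Phi(\P_i*\delta_t)\neq\Phi(\P_i)$.
\end{proposition}

We therefore let the features depend on the target.

\subsection{Fourier features with complex frequencies}

For $z\in\CC^d$, let $\langle z,x\rangle=\sum_kz_kx_k$ and $M_\mu(z)=\int e^{\langle z,x\rangle}d\mu(x)$. We abbreviate $M_i=M_{\P_i}$ and $M_a=\sum_ia_iM_i$. The uncontaminated target has transform $M_{\alpha^*}M_\nu$. Hence any zero $z$ of this transform at which $M_\nu(z)\neq0$ gives a linear equation $\sum_i\alpha^*_iM_i(z)=0$ that does not involve the noise. Our estimator uses these equations without locating the zeros.

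Define
\[
\cT_y=\{z\in\CC^d:\|\re z\|<y\},\qquad U_{y,R}=\{z\in\cT_y:\|\im z\|<R\},
\]
where $\|\cdot\|$ is the Euclidean norm. A \textit{window} is a bounded convex open set $U\subset\CC^d$ containing $0$. Let $\cF$ be the Hilbert space of holomorphic functions on $U$ that are square integrable for the uniform probability measure on $U$. We use the features
\[
\Phi(x)=\big(z\mapsto e^{\langle z,x\rangle}\big).
\]
Then $\Phi(\mu)$ is the restriction of $M_\mu$ to $U$. If $U\subset\cT_y$, then $\|\Phi(x)\|_\cF\leq e^{y\|x\|}$. As these features are unbounded, we truncate the target. Given $\tau>0$, set
\begin{equation}\label{eq:qhat}
\eta=\eps+\frac1m,\qquad L=\frac{\log(1/\eta)}{\tau},\qquad
\hat q=\frac1m\sum_{j=1}^m\Phi(x_j)\,\bm 1\{\|x_j\|\leq L\}.
\end{equation}

\subsection{Optimisation problem}

Let $W$ be the closure in $\cF$ of $\{\hat qh:\ h\text{ bounded and holomorphic on }U\}$. Taking $h(z)=e^{\langle z,t\rangle}$ shows that $W$ contains the embeddings of all translates of the truncated target. Let $\Pi$ be the orthogonal projection onto $W^\perp$. The PFM estimator is
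\begin{equation}\label{PFM}\tag{$\mathcal{P}$}
\hat\alpha\in\underset{a\in\Delta^c}{\arg\min}\ \Big\|\sum_{i=1}^ca_i\,\Pi\Phi(\hat\P_i)\Big\|_\cF^2 .
\end{equation}
Since $\Pi\hat q=0$, this is DFM for the mapping $\Pi\Phi$ and the truncated target. It is a convex quadratic program in $c$ variables.

\section{Theoretical guarantees}\label{sec:theory}

The proofs are in Appendix \ref{app}. We assume throughout that, for some $s,\tau,K>0$,
\begin{gather}
\P_1,\ldots,\P_c\text{ are linearly independent and }\E_{\P_i}e^{\|X\|^2/s^2}\leq2\text{ for all }i,\label{A1}\tag{$\mathcal{A}_1$}\\
\E_\nu\, e^{\tau\|\xi\|}\leq K.\label{A2}\tag{$\mathcal{A}_2$}
\end{gather}
The classes may overlap and need not have densities. The $M_i$ are entire, and $M_\nu$ is holomorphic and bounded by $K$ on $\cT_\tau$. A \textit{contrast} is a vector $u\in\R^c$ with $\|u\|=1$ and $\bm 1^Tu=0$.

\begin{definition}
We set $\dperp=\min_u\|\Pi\Phi(\hat\P_u)\|_\cF^2$, where $u$ ranges over the contrasts. This is the empirical quantity $\Delta_{\min}$ of \cite{dussap}, computed after projection.
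\end{definition}

\begin{definition}
A window $U$ is \emph{separating} for $\alpha\in\Delta^c$ if there is no contrast $u$ such that $M_u/M_\alpha$ extends holomorphically to $U$. The \emph{critical width} is
\[
y^*(\alpha)=\sup\{y>0:\ M_u/M_\alpha\text{ is holomorphic on }\cT_y\text{ for some contrast }u\},
\]
with $\sup\emptyset=0$.
\end{definition}

If $y>y^*(\alpha)$, then $U_{y,R}$ is separating for all large $R$ (Lemma \ref{lem:window}).

\begin{theorem}\label{th:bound}
Assume \eqref{NLS}. Let $0<y<\tau$, and let $U\subset\cT_y$ be a window on which $|M_\nu|\geq\kappa>0$. Put
\[
\rho=N^{-1/2}+(\eps+1/m)^{1-y/\tau},\qquad B=2e^{s^2\tau^2}.
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\hat\alpha-\alpha^*\|\leq\frac{16KB}{\delta\,\kappa\sqrt{\dperp}}\ \rho .
\end{equation}
If moreover $U$ is separating for $\alpha^*$, then $\E\|\hat\alpha-\alpha^*\|\leq C\rho$, where $C$ depends only on the classes and on $\alpha^*,U,s,\tau,K,\kappa$.
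\end{theorem}

If $\nu$ is infinitely divisible, then $M_\nu$ has no zero on $\cT_\tau$, because the L\'evy--Khintchine formula extends to that set \cite[Theorem 25.17]{sato}. So some $\kappa>0$ exists. This nonparametric family includes shifts, Gaussian laws with any covariance, Laplace and gamma laws, compound Poisson laws with any light-tailed jumps, and their convolutions.

The next result shows that separating windows exist with no further assumption on the classes. Volume and ``almost every'' refer to the uniform probability measure on $\Delta^c$.

\begin{theorem}\label{th:generic}
\begin{enumerate}
\item[(i)] For almost every $\alpha\in\Delta^c$, we have $y^*(\alpha)<\infty$. If $c=2$, there are at most two exceptions.
\item[(ii)] Let $\mu_i$ be the class means and suppose that $\gamma=\min_u\|\sum_iu_i\mu_i\|>0$, where $u$ ranges over the contrasts. Then the ball $\{\|z\|<R\}$ is separating for all $\alpha$ outside a set of volume at most $30\,c^{5/4}(\gamma R)^{-1/2}$.
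\end{enumerate}
\end{theorem}

The volume bound depends neither on the dimension nor on the shapes of the classes.

\begin{corollary}\label{cor:rootn}
Let $\eps=0$. For almost every $\alpha^*$, there is a choice of $U$ and $\tau$ such that $\E\|\hat\alpha-\alpha^*\|=O(N^{-1/2})$ under every infinitely divisible noise with all exponential moments. If $\{\|z\|<R\}$ is separating for $\alpha^*$, then with this window and $\tau=2R$ the same rate holds under every noise supported in a ball of radius $1/R$, whatever its shape and centre.
\end{corollary}

\begin{remark}
The proof of Theorem \ref{th:bound} uses two facts about the uncontaminated target. It has an exponential moment, and its transform is $HM_{\alpha^*}$ with $H$ holomorphic and $|H|$ bounded above and below on $U$. The rate therefore also holds when the source and the target each carry their own noise, if both noise transforms are bounded above and below in modulus on $U$.
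\end{remark}

\begin{remark}
In the definition of $W$, one may restrict $h$ to polynomials of degree at most $k$, so that $\Pi$ is computed by finite-dimensional least squares. This can only increase $\dperp$. In the proof, $1/M_\nu$ is then replaced by a polynomial approximation. If $U$ is a ball centred at $0$ and $M_\nu$ is holomorphic and zero-free on a larger ball, the Taylor error is geometric in $k$, and $k$ of order $\log N$ preserves the rate.
\end{remark}

\subsection{Minimax rates}\label{sub:minimax}

Fix the classes, a vector $\alpha^*$ with positive entries, $\tau>0$ and $K>1$. Let $\cN_R$ be the set of noise distributions that satisfy \eqref{A2} and whose transform has no zero on $U_{\tau,R}$. For every $R$, it contains all infinitely divisible laws satisfying \eqref{A2}.

Let $\Theta_{r,R}$ be the set of instances of \eqref{NLS} in which
\begin{itemize}
\item the classes $\P_i'$ satisfy \eqref{A1} and $\TV(\P_i',\P_i)\leq r$;
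\item the proportions $a$ satisfy $\|a-\alpha^*\|\leq r$;
\item the noise is in $\cN_R$ and the contamination has mass at most $\eps$.
\end{itemize}
The local minimax risk is $\mathcal{R}_{r,R}=\inf_{\hat a}\sup_{\Theta_{r,R}}\E\|\hat a-a\|$, with the infimum over all estimators.

\begin{theorem}\label{th:minimax}
Let $b^*=1-y^*(\alpha^*)/\tau$. The constants $C,C'>0$ below do not depend on the sample sizes or on $\eps$.
\begin{enumerate}
\item[(i)] If $0<b<b^*$, then for all small enough $r$ and all large enough $R$,
\[
\mathcal{R}_{r,R}\leq C\big(N^{-1/2}+(\eps+1/m)^b\big),
\]
and PFM attains this bound.
\item[(ii)] If $b>b^*\geq0$, then for all $r,R>0$,
\[
\mathcal{R}_{r,R}\geq C'\big(N^{-1/2}+(\eps+1/m)^b\big).
\]
\item[(iii)] If $b^*<0$, then every $\Theta_{r,R}$ contains two uncontaminated instances with the same classes and the same target, but different proportions.
\end{enumerate}
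\end{theorem}

Without contamination there are thus two transitions. The rate is parametric for $\tau>2y^*$. It is a slower power of $m$ for $y^*<\tau<2y^*$. Identifiability is lost for $\tau<y^*$. Noise also amplifies contamination: the exponent of $\eps$ is $1-y^*/\tau$, even where the sampling error is parametric. The lower bounds hold for every $K>1$, so they are caused by the tail of the noise and persist however small its typical size is.

For location families, such as Gaussian classes with a common covariance, the critical width is explicit.

\begin{proposition}\label{prop:loc}
Let the classes be translates of one distribution by affinely independent vectors $\mu_1,\ldots,\mu_c$, and let $\alpha$ have positive entries. Then
\[
y^*(\alpha)=\min\Big\{\|x\|:\ x\in\R^d,\ \max_i\alpha_ie^{\langle x,\mu_i\rangle}\leq\tfrac12\sum_j\alpha_je^{\langle x,\mu_j\rangle}\Big\}.
\]
\end{proposition}

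In words, $y^*$ is the size of the smallest exponential tilt after which no class has a strict majority. If no class has one to begin with, then $y^*=0$, and the sampling rate is parametric for every $\tau>0$. For two classes, $y^*=|\log(\alpha_1/\alpha_2)|/\|\mu_1-\mu_2\|$.

\subsection{Noise of arbitrary shape}\label{sub:any}

We now allow $M_\nu$ to vanish. Let
\[
S=\{a\in\Delta^c:\ \P_a*\nu'=\P_{\alpha^*}*\nu\text{ for some distribution }\nu'\}
\]
be the set of proportions compatible with the uncontaminated target. Suppose that $\alpha^*$ is known to lie in a compact set $A\subset\Delta^c$. It is identifiable exactly when $A\cap S=\{\alpha^*\}$. Let $(\tilde\alpha,\tilde\nu)$ solve, to within $N^{-1/2}$, the problem
\begin{equation}\label{P2}\tag{$\mathcal{P}_2$}
\inf_{a\in A,\ \nu'}\ \|\Phi(\hat\P_a*\nu')-\hat q\|_\cF ,
\end{equation}
where $\nu'$ ranges over all distributions with $\E_{\nu'}e^{\tau\|\xi\|}<\infty$.

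\begin{theorem}\label{th:any}
Let $\nu$ be any distribution satisfying \eqref{A2}. For almost every $\alpha^*$, the following holds whenever $y^*(\alpha^*)<y<\tau$ and $U\subset\cT_y$ is a separating window. The point $\alpha^*$ is isolated in $S$. If $A\cap S=\{\alpha^*\}$, then
\[
\E\|\tilde\alpha-\alpha^*\|\leq C\big(N^{-1/2}+(\eps+1/m)^{1-y/\tau}\big),
\]
where $C$ does not depend on the sample sizes, $\eps$ or $\Q_0$.
\end{theorem}

Combine this with Theorem \ref{th:generic}, taking integer values of $\tau$. For any classes satisfying \eqref{A1}, any noise with all exponential moments and almost every $\alpha^*$, identifiability implies that the rate $N^{-1/2}$ is attainable in the absence of contamination. Unlike \eqref{PFM}, problem \eqref{P2} is not convex.

\subsection{Comparison to related literature}

Bound \eqref{eq:main} has the form of \cite[Theorem 1]{dussap}: a sampling error divided by the square root of an empirical eigenvalue. That theorem requires $\nu=\delta_0$. With noise, \cite[Theorem 2]{dussap} adds the term $\max_i\|\Phi(\P_i)-\Pi_V\Phi(\P_i*\nu)\|_\cF$. By Proposition \ref{prop:fixed}, no bounded kernel or classifier makes this term vanish for all noises. Likewise, the bounds of \cite{lecestre} retain the Hellinger distances between $\P_i$ and $\P_i*\nu$. In \eqref{eq:main} there is no such term.

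The price lies in the constant. For Gaussian noise with covariance $\sigma^2I$, the best $\kappa$ on $U_{y,R}$ is $e^{-\sigma^2R^2/2}$. The bound is therefore most useful when the noise is not much larger than the scale $1/R$ at which the classes differ.

\section{Conclusion}

We showed that feature matching can remove additive noise of unknown distribution, and that it does so with the minimax exponent, also under contamination. This exponent is determined by the ratio of the critical width of the source mixture to the exponential order of the noise.

Several questions remain. Theorem \ref{th:minimax} does not determine subpolynomial factors, and we have not evaluated the method numerically. When $y^*=0$, our lower bounds leave room for noise without exponential moments. Differences between laboratories also involve unknown gains and class-dependent errors, which \eqref{NLS} does not cover.

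\appendix

\section{Proofs}\label{app}

We write $\alpha$ for $\alpha^*$. For functions $f_1,\ldots,f_c$, we write $f_a=\sum_ia_if_i$. By the mean value property, convergence in $\cF$ implies locally uniform convergence on $U$. The constant $C$ may change from line to line.

\subsection{Three lemmas}

\begin{lemma}\label{lem:window}
If $y>y^*(\alpha)$, then $U_{y,R}$ is separating for $\alpha$ for all large $R$. If $y^*(\alpha)=\infty$, then $M_u/M_\alpha$ is entire for some contrast $u$.
\end{lemma}

\begin{proof}
For an open set $D$, let $E(D)$ be the linear space of $u\in\R^c$ such that $\bm 1^Tu=0$ and $M_u/M_\alpha$ is holomorphic on $D$. If $D_k$ increases to $D$, then $E(D_k)$ decreases to $E(D)$. The dimensions are finite, so $E(D_k)=E(D)$ for large $k$. Apply this to $U_{y,k}\uparrow\cT_y$ and to $\cT_k\uparrow\CC^d$. \qed
\end{proof}

The next lemma is a standard fact about holomorphic division.

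\begin{lemma}\label{lem:div}
Let $q_k,h_k$ be holomorphic on a window $U$. Suppose that $q_k\to q\not\equiv0$ and $q_kh_k\to F$ locally uniformly. Then a subsequence of $(h_k)$ converges locally uniformly to a holomorphic $h$, and $F=qh$.
\end{lemma}

\begin{proof}
Fix $z_0\in U$. Choose $v\in\CC^d$ such that $\zeta\mapsto q(z_0+\zeta v)$ is not identically zero near $0$. Choose a small circle $|\zeta|=\varrho$ on which it has no zero. For $z$ near $z_0$ and $k$ large, $|q_k(z+\zeta v)|$ is uniformly bounded below on this circle, so $|h_k(z+\zeta v)|$ is uniformly bounded above. The maximum principle then bounds $|h_k(z)|$. Montel's theorem concludes. \qed
\end{proof}

\begin{lemma}\label{lem:stab}
Let $U$ be separating for $\alpha$ and let $\kappa,K>0$. There is $\sigma>0$ with the following property. Suppose that $f_1,\ldots,f_c,q\in\cF$ satisfy
\[
\max_i\|f_i-M_i\|_\cF\leq\sigma,\qquad\|q-HM_\alpha\|_\cF\leq\sigma
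\]
for some holomorphic $H$ with $\kappa/2\leq|H|\leq K$ on $U$. Then $\|f_u-qh\|_\cF\geq\sigma$ for every contrast $u$ and every bounded holomorphic $h$.
\end{lemma}

\begin{proof}
Otherwise, take a counterexample for each $\sigma=1/k$. Along a subsequence, $u_k$ converges to a contrast $u$. By Montel's theorem we may also assume that $H_k\to H$ locally uniformly, with $|H|\geq\kappa/2$. Then $q_k\to HM_\alpha\not\equiv0$ and $q_kh_k\to M_u$. Lemma \ref{lem:div} gives $M_u=hHM_\alpha$ with $h$ holomorphic, so $U$ is not separating. \qed
\end{proof}

\subsection{Proof of Theorem \ref{th:bound}}

Put $f_i=\Phi(\hat\P_i)$, $H=(1-\eps_0)M_\nu$ and $b=1-y/\tau$. On $U$ we have $\kappa/2\leq|H|\leq K$, and $\kappa\leq M_\nu(0)=1$. Define
\[
e_i=\|f_i-M_i\|_\cF\quad(1\leq i\leq c),\qquad e_0=\|\hat q-HM_\alpha\|_\cF .
\]
We have $\|\Pi f_{\hat\alpha}\|_\cF\leq\|\Pi f_\alpha\|_\cF$ and $\hat q/H\in W$. Therefore
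\begin{equation}\label{eq:det}
\sqrt{\dperp}\,\|\hat\alpha-\alpha\|\leq2\|\Pi f_\alpha\|_\cF\leq2\|f_\alpha-\hat q/H\|_\cF\leq2\sum_{i=1}^c\alpha_ie_i+\frac4\kappa e_0 .
\end{equation}

Since $2\tau\|x\|\leq\|x\|^2/s^2+s^2\tau^2$, we have $\E_{\P_i}e^{2\tau\|X\|}\leq B$. Hence $\E e_i\leq\sqrt{B/N}$ for $i\geq1$. Also, $Y\sim\P_\alpha*\nu$ satisfies $\E e^{\tau\|Y\|}\leq K':=KB$. Recall that $e^{-\tau L}=\eta$. The bias of $\hat q$ is bounded by
\[
\|\E\hat q-HM_\alpha\|_\cF\leq\E\big[e^{y\|Y\|}\bm 1\{\|Y\|>L\}\big]+\eps e^{yL}\leq(K'+1)\eta^b .
\]
Using $1/m\leq\eta$, its variance is bounded by
\[
\E\|\hat q-\E\hat q\|_\cF^2\leq\frac{K'\max(1,e^{(2y-\tau)L})+\eps e^{2yL}}{m}\leq\frac{K'}m+(K'+1)\eta^{2b}.
\]
So $\E e_0\leq K'(m^{-1/2}+4\eta^b)$. The right-hand side of \eqref{eq:det} thus has expectation at most $16K'\rho/\kappa$, and Markov's inequality gives \eqref{eq:main}.

Now let $U$ be separating. Take $\sigma$ from Lemma \ref{lem:stab} and put $\bar e=\sum_{i=0}^ce_i$. If $\bar e\leq\sigma/2$, the lemma gives $\dperp\geq\sigma^2$, and \eqref{eq:det} gives $\|\hat\alpha-\alpha\|\leq4\bar e/(\kappa\sigma)$. If $\bar e>\sigma/2$, the same inequality holds because $\|\hat\alpha-\alpha\|\leq\sqrt2$. Taking expectations finishes the proof. \qed

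\subsection{Proofs of Theorem \ref{th:generic} and Corollary \ref{cor:rootn}}

Let $a$ be uniform on $\Delta^c$. We first show that, for every unit vector $w\in\CC^c$,
\begin{equation}\label{eq:small}
\E|\langle w,a\rangle|^{-1/2}\leq4c^{3/4}.
\end{equation}
One of $\re w$ and $\im w$, call it $v$, has a coordinate with $|v_j|\geq(2c)^{-1/2}$. Moreover $|\langle w,a\rangle|\geq|\langle v,a\rangle|$. Write $a=Z/T$, where the $Z_i$ are independent standard exponentials and $T=\sum_iZ_i$ is independent of $a$. The density of $Z_j$ is at most $1$, so conditioning on the other coordinates gives
\[
\E|\langle v,Z\rangle|^{-1/2}\leq|v_j|^{-1/2}\int_{-1/2}^{1/2}|t|^{-1/2}dt\leq2\sqrt2\,(2c)^{1/4}.
\]
The left-hand side equals $\E T^{-1/2}\,\E|\langle v,a\rangle|^{-1/2}$, and $\E T^{-1/2}\geq c^{-1/2}$ by Jensen's inequality. This proves \eqref{eq:small}.

Let $\bm M=(M_1,\ldots,M_c)$. Let $I_R(a)$ be the average of $(\|\bm M(z)\|/|M_a(z)|)^{1/2}$ over the ball $\|z\|<R$. Since $\bm M\neq0$ almost everywhere, Fubini's theorem and \eqref{eq:small} give
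\begin{equation}\label{eq:IR}
\E I_R(a)\leq4c^{3/4}\quad\text{for every }R .
\end{equation}
For every contrast $u$, the function $h=M_u/M_\alpha$ satisfies $|h|\leq\|\bm M\|/|M_\alpha|$ and $h(0)=\bm 1^Tu=0$.

\paragraph{Part (i).}
By \eqref{eq:IR} and Fatou's lemma, $\liminf_{R\to\infty}I_R(\alpha)<\infty$ for almost every $\alpha$. Suppose that such an $\alpha$ has $y^*(\alpha)=\infty$. By Lemma \ref{lem:window}, some $h=M_u/M_\alpha$ is entire. The function $|h|^{1/2}$ is subharmonic on $\R^{2d}$. For $\|z\|\leq R/2$, averaging over the ball of radius $R/2$ around $z$ gives $|h(z)|^{1/2}\leq4^dI_R(\alpha)$. Hence $h$ is bounded, and Liouville's theorem gives $h\equiv h(0)=0$. Then $\P_u=0$, which contradicts \eqref{A1}.

Let $c=2$ and $y^*(\alpha)=\infty$. Then $h=(M_1-M_2)/M_\alpha$ is entire and not constant. If $\alpha'=\alpha+\theta(1,-1)$ is another exception, then $h/(1+\theta h)$ is entire, so $h$ omits the value $-1/\theta$. By Picard's theorem, applied on a complex line where $h$ is not constant, there is at most one such $\theta$.

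\paragraph{Part (ii).}
Restrict all functions to the complex span of the $\mu_i-\mu_1$, which has dimension $c-1$, and define $I_R$ on this subspace. Since $M_a(0)=1$, the restrictions of the $M_a$ are not identically zero, and \eqref{eq:IR} still holds.

Suppose that $h=M_u/M_\alpha$ is holomorphic for $\|z\|<R$. For $z$ in the subspace with $\|z\|\leq R/c$, subharmonicity gives
\[
|h(z)|^{1/2}\leq(1-1/c)^{-2(c-1)}I_R(\alpha)\leq e^2I_R(\alpha).
\]
The gradient of $h$ at $0$ is $\sum_iu_i\mu_i$, which lies in the subspace. Cauchy's estimate in that direction gives $\gamma\leq(c/R)\,e^4I_R(\alpha)^2$. By \eqref{eq:IR} and Markov's inequality, this happens on a set of volume at most $4e^2c^{5/4}(\gamma R)^{-1/2}$, and $4e^2<30$. \qed

\paragraph{Proof of Corollary \ref{cor:rootn}.}
For almost every $\alpha$, Theorem \ref{th:generic} and Lemma \ref{lem:window} provide a separating window $U_{y,R}$. Apply Theorem \ref{th:bound} with $\tau=2y$, so that $\rho\leq2N^{-1/2}$. For the second claim, let $\|\xi-\xi_0\|\leq1/R$ almost surely and $\|z\|<R$. Then $\re e^{\langle z,\xi-\xi_0\rangle}\geq e^{-1}\cos1$, so we may take $\kappa=e^{-R\|\xi_0\|-1}\cos1$. \qed

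\subsection{Proof of Theorem \ref{th:minimax}}

\paragraph{Upper bound.}
Let $y=\tau(1-b)$, so that $y^*(\alpha)<y<\tau$. Choose a separating window $U=U_{y,R_0}$ and let $R\geq R_0+1$. For $\nu\in\cN_R$, the function $\log K-\log|M_\nu|$ is harmonic and nonnegative on $U_{\tau,R_0+1}$, and equals $\log K$ at $0$. Harnack's inequality gives $|M_\nu|\geq\kappa$ on $U$, with $\kappa>0$ independent of $\nu$. Take $\sigma$ from Lemma \ref{lem:stab}.

Consider an instance in $\Theta_{r,R}$. By the Cauchy--Schwarz inequality, $\|\Phi(\P_i')-M_i\|_\cF\leq2\sqrt{Br}$. Hence, for small $r$, both $\max_i\|\Phi(\P_i')-M_i\|_\cF$ and $K\|\Phi(\P_a')-M_\alpha\|_\cF$ are at most $\sigma/2$. Define $\bar e$ for this instance as in the proof of Theorem \ref{th:bound}. If $\bar e\leq\sigma/2$, Lemma \ref{lem:stab} again gives $\dperp\geq\sigma^2$. As before, $\|\hat\alpha-a\|\leq4\bar e/(\kappa\sigma)$ in all cases, and $\E\bar e\leq C\rho$ uniformly over $\Theta_{r,R}$. This proves (i).

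\medskip
For the lower bounds, we absorb a change of proportions into a change of noise. In Steps 1--4, assume $y^*(\alpha)>0$. Fix $0<y<y^*(\alpha)$ and $t>\tau$ with $t\neq y$. There are $y'>y$ and a contrast $u$ such that $h=M_u/M_\alpha$ is holomorphic on $\cT_{y'}$.

\paragraph{Step 1: growth of $h$.}
By \eqref{A1}, $\log|M_u(z)|$ and $\log|M_\alpha(z)|$ are at most $C(1+\|z\|^2)$. The function $\log|M_\alpha|$ is subharmonic and vanishes at $0$, so it has a nonnegative integral over each ball centred at $0$. For $T\geq1$, it follows that
\[
\int_{\|z\|<T}\log^-|M_\alpha|\leq\int_{\|z\|<T}\log^+|M_\alpha|\leq CT^{2d+2}.
\]
Let $\|\re z\|\leq y$. We average the subharmonic function $\log|h|$ over the ball of radius $\min(1,(y'-y)/2)$ around $z$, and use the last bound with $T=\|z\|+1$. This gives
\begin{equation}\label{eq:growth}
\log|h(z)|\leq C(1+\|z\|)^{2d+2}.
\end{equation}

\paragraph{Step 2: a reference noise.}
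Let $\psi_t$ be the probability density proportional to $e^{-t\|x\|}$. Set $\psi=(1-\beta)\psi_{t_0}+\beta\psi_t$, with $t_0>t$ and $0<\beta<1$. Taking $t_0$ large and $\beta$ small makes $\zeta=\int\|x\|e^{\tau\|x\|}\psi(x)dx$ as small as we wish. Any probability density $\nu\leq3\psi$ satisfies
\[
\E_\nu e^{\tau\|\xi\|}\leq1+3\tau\zeta,\qquad\sup_{U_{\tau,R}}|M_\nu-1|\leq3(\tau+R)\zeta .
\]
Fix $t_0$ and $\beta$ so that all such densities belong to $\cN_R$. The ratio $\psi(x)/e^{-t\|x\|}$ is bounded above and below by positive constants, and $\log\psi$ is $t_0$-Lipschitz.

\paragraph{Step 3: an exact signed solution.}
Let $G(z)=\exp(-\sum_{j=1}^dz_j^{4d+4})$. On every set where $\re z$ is bounded, we have $|G(z)|\leq C\exp(-\frac12\sum_j|\im z_j|^{4d+4})$. We use the following standard consequence of Cauchy's theorem. If $F$ is holomorphic near $\{\|\re z\|\leq v\}$ and decays there uniformly faster than every power, then
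\[
\check F(x)=(2\pi)^{-d}\int_{\R^d}F(i\omega)e^{-i\langle\omega,x\rangle}d\omega
\]
satisfies $|\check F(x)|\leq Ce^{-v\|x\|}$ and $M_{\check F}=F$ on $i\R^d$. The bound follows by shifting the contour to $\re z=vx/\|x\|$. If $F(\bar z)=\overline{F(z)}$, then $\check F$ is real.

Thus $g=\check G$ is real, has integral $1$, and decays faster than every exponential. Let $g_\lambda=\lambda^{-d}g(\cdot/\lambda)$ and $\nu_1=g_\lambda*\psi$. Since $\log\psi$ is Lipschitz,
\[
|\nu_1/\psi-1|\leq\int|g(x)|\big(e^{t_0\lambda\|x\|}-1\big)dx\leq\tfrac12
\]
for a small enough $\lambda>0$, which we fix. So $\nu_1$ is a probability density in $\cN_R$.

By \eqref{eq:growth}, the same fact applies to $F(z)=h(z)G(\lambda z)$ with $v=y$. Put $k=\check F*\psi$. Then $k$ is real, $\int k=h(0)=0$, and
\begin{equation}\label{eq:k}
|k(x)|\leq Ce^{-\min(y,t)\|x\|}.
\end{equation}
Comparing Fourier transforms gives $\P_\alpha*k=\P_u*\nu_1$. Hence, for every $\theta$,
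\begin{equation}\label{eq:swap}
\P_{\alpha+\theta u}*\nu_1=\P_\alpha*(\nu_1+\theta k).
\end{equation}

If $y^*(\alpha)>\tau$, choose $\tau<t<y<y^*(\alpha)$. Then $|k|\leq C\psi$ by \eqref{eq:k}. For small $\theta>0$, the function $\nu_1+\theta k$ is a probability density bounded by $3\psi$, and $\alpha+\theta u\in\Delta^c$. Identity \eqref{eq:swap} proves (iii).

\paragraph{Step 4: restoring positivity.}
Let $0\leq b^*<b<1$, so that $0<y^*(\alpha)\leq\tau$. Choose $y<y^*(\alpha)$ and $t>\tau$ with $b>1-y/t$. With $p=1/b$, this inequality says that $py>(p-1)t$. For $\theta>0$, let $k_\theta=\theta k\,\bm 1\{\theta|k|\leq\psi/2\}$. By \eqref{eq:k},
\[
D_\theta:=\int|\theta k-k_\theta|\leq\int\theta|k|\Big(\frac{2\theta|k|}{\psi}\Big)^{p-1}\leq C\theta^p\int e^{-(py-(p-1)t)\|x\|}dx\leq C\theta^p .
\]
The function $\nu_1+k_\theta$ lies between $0$ and $2\psi$, and its integral is within $D_\theta$ of $1$. For small $\theta$, its normalisation $\nu_0$ is at most $3\psi$, so $\nu_0\in\cN_R$. Moreover $\|\nu_0-\nu_1-\theta k\|_{L^1}\leq2D_\theta$. By \eqref{eq:swap},
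\begin{equation}\label{eq:tv}
\TV(\P_{\alpha+\theta u}*\nu_1,\ \P_\alpha*\nu_0)\leq C\theta^{1/b}.
\end{equation}
For $b\geq1$ and small $\theta$, \eqref{eq:tv} holds trivially with $\nu_0=\nu_1=\delta_0$ and any contrast. So \eqref{eq:tv} is available for every $b>b^*\geq0$.

\paragraph{Step 5: two-point bounds.}
We use Le Cam's lemma. If two instances have proportions at distance $\theta$, and the laws of the data are at total variation distance at most $1/2$, then the minimax risk is at least $\theta/4$.

Take $\theta=c_0\eta^b$, with $c_0$ so small that the distance $v$ in \eqref{eq:tv} is at most $\eta/8$ and both instances lie in $\Theta_{r,R}$. Call the two targets $\Q'$ and $\Q''$. If $\eps\leq1/m$, the laws of the target samples are at distance at most $mv\leq1/4$. If $\eps>1/m$, then $v\leq\eps$, and we use the classical contamination argument (see \cite{chen}). The distribution
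\[
\frac{\Q'+(\Q''-\Q')_+}{1+v}=\frac{\Q''+(\Q'-\Q'')_+}{1+v}
\]
is a contamination of both targets, with mass $v/(1+v)\leq\eps$. In both cases, $\mathcal{R}_{r,R}\geq c_0\eta^b/4$.

It remains to obtain the term $N^{-1/2}$. We take $\nu=\delta_0$ and no contamination. If $N=m$, compare $\alpha$ with $\alpha+\theta u$ for a contrast $u$. The Kullback--Leibler divergence between the targets is at most that between the label distributions, which is $O(\theta^2)$.

Otherwise, say $N=n_1$. Replace $\P_1$ by $(1-\ell)\P_1+\ell\P_2$, and replace $(\alpha_1,\alpha_2)$ by $\big(\frac{\alpha_1}{1-\ell},\ \alpha_2-\frac{\ell\alpha_1}{1-\ell}\big)$. The target is unchanged. Compare $\ell=\ell_0$ with $\ell=\ell_0+\theta$, for a small fixed $\ell_0>0$. The proportions differ by at least $\alpha_1\theta$, and the divergence per class-$1$ point is $O(\theta^2)$.

In either case, taking $\theta$ to be a small multiple of $N^{-1/2}$ gives $\mathcal{R}_{r,R}\geq C'N^{-1/2}$, by Pinsker's inequality. This proves (ii). \qed

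\subsection{Proof of Theorem \ref{th:any}}

\paragraph{Step 1: the zeros of the noise cancel no pole.}
We use standard facts on divisors \cite[Chapters 0 and 1]{gh}. The zero set of $M_\nu$ in $\cT_\tau$ is a countable union of irreducible hypersurfaces $Z_j$ (points, if $d=1$). Each holomorphic function has an order of vanishing $\mathrm{ord}_j$ along $Z_j$. The polar set of a meromorphic function is empty or is a hypersurface.

Let $o_j=\min_i\mathrm{ord}_j(M_i)$. The set $\{a\in\R^c:\mathrm{ord}_j(M_a)>o_j\}$ is a proper linear subspace, so it meets $\Delta^c$ in a null set. Fix $\alpha$ outside the union of these sets, and let $U\subset\cT_y$ be separating for $\alpha$. We claim that
\begin{equation}\label{eq:nopole}
M_uM_\nu/M_\alpha\ \text{ is not holomorphic on }U\text{ for any contrast }u .
\end{equation}
Indeed, if it were, the polar set of $M_u/M_\alpha$ in $U$ would lie in $\bigcup_jZ_j$. But $\mathrm{ord}_j(M_u)\geq o_j=\mathrm{ord}_j(M_\alpha)$ for every $j$. The polar set would then be empty, and $U$ would not be separating.

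\paragraph{Step 2: a local inequality.}
For $f_1,\ldots,f_c\in\cF$, $a\in\Delta^c$ and $\nu'$ as in \eqref{P2}, define
\[
\mathcal{E}(f,a,\nu')=\max_i\|f_i-M_i\|_\cF+\|f_aM_{\nu'}-M_\alpha M_\nu\|_\cF .
\]
We show that there is no sequence $(f^k,a_k,\nu_k)$ for which $\theta_k=\|a_k-\alpha\|$ is positive, $\theta_k\to0$ and $\mathcal{E}(f^k,a_k,\nu_k)=o(\theta_k)$. Suppose that there is one. Along a subsequence, $u_k=(a_k-\alpha)/\theta_k$ tends to a contrast $u$. As $|M_\nu|\leq K$,
\[
f^k_{a_k}\,\frac{M_{\nu_k}-M_\nu}{\theta_k}+f^k_{u_k}M_\nu=\frac{f^k_{a_k}M_{\nu_k}-f^k_\alpha M_\nu}{\theta_k}\longrightarrow0\quad\text{in }\cF .
\]
Here $f^k_{a_k}\to M_\alpha$ and $f^k_{u_k}\to M_u$. By Lemma \ref{lem:div}, $M_uM_\nu/M_\alpha$ is holomorphic on $U$, contrary to \eqref{eq:nopole}.

If $a\in S$ with noise $\nu'$, then $\nu'$ has an exponential moment of order $\tau$, by Fubini's theorem applied to $\P_a*\nu'=\P_\alpha*\nu$. Also $\mathcal{E}(\bm M,a,\nu')=0$. Hence $\alpha$ is isolated in $S$.

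\paragraph{Step 3: a global inequality.}
Assume $A\cap S=\{\alpha\}$. We claim that $\|a-\alpha\|\leq C\,\mathcal{E}(f,a,\nu')$ for all $f$, all $a\in A$ and all $\nu'$. Otherwise there is a sequence with $\|a_k-\alpha\|>k\,\mathcal{E}(f^k,a_k,\nu_k)$. Then $\mathcal{E}(f^k,a_k,\nu_k)\to0$, and we may assume that $a_k\to a_\infty\in A$.

By Lemma \ref{lem:div}, a subsequence of $M_{\nu_k}$ converges locally uniformly to a function $H$ with $M_{a_\infty}H=M_\alpha M_\nu$. In particular, these $M_{\nu_k}$ are uniformly bounded near $0$. So the $\nu_k$ are tight, and by uniform integrability any weak limit $\nu_\infty$ has $M_{\nu_\infty}=H$ near $0$. A distribution is determined by its moment generating function near $0$, so $\P_{a_\infty}*\nu_\infty=\P_\alpha*\nu$. Thus $a_\infty\in A\cap S$, which means $a_\infty=\alpha$. This contradicts Step 2.

\paragraph{Step 4: conclusion.}
Take $f_i=\Phi(\hat\P_i)$. Comparing $(\tilde\alpha,\tilde\nu)$ with $(\alpha,\nu)$ in \eqref{P2} gives
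\[
\mathcal{E}(f,\tilde\alpha,\tilde\nu)\leq(1+K)\max_{i\geq1}e_i+2\|\hat q-M_\alpha M_\nu\|_\cF+N^{-1/2}.
\]
Moreover $\|\hat q-M_\alpha M_\nu\|_\cF\leq e_0+\eps K'$. The bounds on $\E e_0,\ldots,\E e_c$ in the proof of Theorem \ref{th:bound} did not use $\kappa$. The right-hand side therefore has expectation at most $C\rho$, and Step 3 concludes. \qed

\subsection{Proofs of Propositions \ref{prop:fixed} and \ref{prop:loc}}

\paragraph{Proposition \ref{prop:fixed}.}
Suppose that $\Pi_V\Phi(\P_i*\delta_t)=\Phi(\P_i)$ for $i=1,2$ and all $t$. The map $\Pi_V$ is affine and continuous. Averaging the identity for $i=1$ over $t\sim\P_2$ gives $\Pi_V\Phi(\P_1*\P_2)=\Phi(\P_1)$. By symmetry, the same vector equals $\Phi(\P_2)$, a contradiction. \qed

\paragraph{Proposition \ref{prop:loc}.}
Put $w_i=e^{\langle z,\mu_i-\mu_1\rangle}$, so that $w_1=1$. The transform of the common distribution cancels, and
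\[
M_u/M_\alpha=\sum_iu_iw_i\Big/\sum_i\alpha_iw_i .
\]
If the denominator has no zero on $\cT_y$, this ratio is holomorphic there.

Suppose instead that the denominator vanishes at $z_0$ and that the ratio is holomorphic near $z_0$. By affine independence, the map $z\mapsto(w_2,\ldots,w_c)$ is open. So the numerator vanishes on a nonempty relatively open part of the affine hyperplane $\sum_i\alpha_iw_i=0$. Then $u$ is a multiple of $\alpha$, which is impossible for a contrast. Hence $y^*(\alpha)$ is the infimum of $\|\re z\|$ over the zeros of the denominator.

For fixed $x=\re z$, the arguments of $w_2,\ldots,w_c$ can be chosen freely through $\im z$. A zero with real part $x$ therefore exists exactly when the lengths $\alpha_ie^{\langle x,\mu_i\rangle}$ are the sides of a closed, possibly flat, polygon. This holds exactly when none of them exceeds half of their sum. \qed

\end{document}
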